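# A polynomial-time rounding algorithm for the 0-1 weighted determinant maximization problem with semidefinite packing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of selecting items so as to maximize a linear function plus a weighted sum $\sum_j\hat c_j\log\det X_j$ under a semidefinite packing constraint $\sum_i x_iC_i\preceq I$. Each item either adds a rank-one matrix to one block $X_j$, of size $N_j$, or belongs to a block in which a matroid base must be chosen. The matrices $C_i$ are positive semidefinite with trace at most $\varepsilon$. For $\gamma\in(0,1]$, we give a deterministic polynomial-time algorithm which violates the semidefinite constraint by a factor of at most $(1+70\sqrt\varepsilon/\gamma)^2$. It loses at most $(1+\gamma)\sum_j\hat c_jN_j$ in the objective, up to an inverse-polynomial tolerance relative to the objective coefficients. The weights, the rank-one matrices and the size of the $C_i$ are arbitrary. As a special case, the theorem of Marcus, Spielman and Srivastava holds constructively for the bases of every matroid, with a larger constant in front of $\sqrt\varepsilon$.

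## 1 Introduction

This paper deals with a 0-1 version of the weighted determinant maximization problem. A set of items is to be selected under a semidefinite packing constraint, and the objective is a linear function plus several weighted logarithmic determinant (logdet) functions with rank-one data. We develop a polynomial-time algorithm which rounds a convex relaxation while controlling both the objective and the semidefinite constraint.

The continuous problem is well understood. Vandenberghe, Boyd and Wu [20] describe its applications in statistics, geometry and communication. Tsuchiya and Xia [19] show that primal-dual path-following handles any number of weighted logdet terms with essentially the iteration bound of semidefinite programming. In applications such as experimental design, however, the variables stand for indivisible decisions. One then needs to know how much of the continuous solution can be realized with 0-1 variables.

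For one logdet term of size $N$ and a cardinality constraint, the determinant can be approximated within $e^N$ [13, 16]. Relaxations for matroid constraints were developed in [14, 2, 11]. Algorithms with ratio $e^{O(N)}$ were obtained recently, first for partition matroids [3, 18] and then for all matroids [21, 22]. Arbitrary weights on blocks of size one appear in the weighted Nash social welfare problem [6]. Knapsack constraints are treated in [9] when the budgets are large compared with $N$. All these constraints are linear.

A semidefinite constraint is difficult even without an objective. Let $\sum x_iC_i\preceq I$, where the $C_i\succeq0$ have rank one and trace at most $\varepsilon$, and suppose that one item must be chosen from each class of a partition. In their solution of the Kadison–Singer problem, Marcus, Spielman and Srivastava [12] show that $x$ has a rounding of norm at most $(1+\sqrt\varepsilon)^2$. See [5] for higher rank. Anari and Oveis Gharan [1] obtain a bound of constant order for strongly Rayleigh measures. These are existence theorems. For arbitrary matroids, Harvey and Olver [8] give an algorithm whose bound grows with the size of the matrices.

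We treat the weighted logdet objective and the semidefinite constraint together. Specifically, suppose that every item belongs to one logdet block or to one matroid block, and that $C_i\succeq0$ and $\operatorname{Tr}C_i\le\varepsilon$. We compute a selection which violates the constraint by a factor $(1+O(\sqrt\varepsilon/\gamma))^2$ and loses $(1+\gamma)\sum\hat c_jN_j$, up to a tolerance. Without a linear term, the weighted geometric mean of the eigenvalues is thus approximated within essentially $e^{1+\gamma}$. As $\gamma\to0$, this tends to the factor $e$ of [13, 16]. The rank-one matrices in the objective need not be small.

To our knowledge, the existence of such a selection is new even for a single logdet block. So is the resulting dimension-free extension of [12] to all matroids. The results of [21, 22] are incomparable with ours: they impose a matroid constraint exactly on the items of the logdet block, but have no semidefinite constraint.

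The algorithm increases one potential function. At a fractional point, we count the directions in which the blocks are convex and the directions in which a barrier for the semidefinite constraint is concave. The main contribution is a pair of counts which are complementary at every scale: an item of value $x_i$ contributes $1-\omega(x_i)$ to the first and more than $\omega(x_i)$ to the second, for an explicit function $\omega$. A common direction therefore exists, and the weights do not enter the count.

Several ingredients come from earlier work. The relaxation is of the type used in [14, 2, 11], and our correction to it is a perturbation of the Bethe entropy. Dimension counting is the basic device of iterative rounding, which is applied to determinants in [21]. The barrier combines the resolvent potential of [4] with a self-consistency condition modelled on Lehner's formula [10]. The idea of guiding a discrepancy walk by such a potential is not ours. As we recall, preprints of 2026 by Kathuria and by Ezeunala and Jiang use it to compute Kadison–Singer signings. We have not consulted them and use no result from them, and we claim no priority for constructive signing.

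In §2, we introduce the problem, the potential function and the algorithm, and state the main results. The two counts and the complexity analysis are given in §3, and limitations are discussed in §4. Numerical matters are left to the appendix.

## 2 The 0-1 weighted determinant maximization problem and the main result

### 2.1 The problem and its relaxation

We write $A\bullet B=\operatorname{Tr}AB$ for symmetric matrices, and $x(H)=\sum_{i\in H}x_i$. Let the item set $E=\{1,\dots,m\}$ be partitioned into blocks $E_1,\dots,E_n$, and let $\mathrm{LD}\subseteq\{1,\dots,n\}$. The data are as follows.

- For $j\in\mathrm{LD}$, we have a weight $\hat c_j>0$ and $N_j\times N_j$ matrices $A_i\succeq0$ $(i\in E_j)$ of rank at most one, whose sum is nonsingular. We put $X_j(x)=\sum_{i\in E_j}x_iA_i$.
- For $j\notin\mathrm{LD}$, we have a matroid on $E_j$, given by an independence oracle. Its base polytope is $\mathcal B_j$.
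- For $i\in E$, we have a number $c_i$ and a matrix $C_i\succeq0$ of any rank with $\operatorname{Tr}C_i\le\varepsilon$. We put $C(x)=\sum_ix_iC_i$.

All numbers are rational. Several packing constraints are expressed by block diagonal $C_i$. The problem is

$$
\begin{array}{ll}
\max & f(x)\overset{\rm def}{=}c^Tx+\sum_{j\in\mathrm{LD}}\hat c_j\log\det X_j(x)\\[2pt]
\text{s.t.}& C(x)\preceq I,\qquad x|_{E_j}\in\mathcal B_j\ \ (j\notin\mathrm{LD}),\qquad x\in\{0,1\}^E .
\end{array}\tag{1}
$$

A constant positive semidefinite term in $X_j$ is represented by items with $c_i=0$ and $C_i=0$. We define

$$\hat N=\sum_{j\in\mathrm{LD}}\hat c_jN_j,\qquad W=\|c\|_1+\sum_{j\in\mathrm{LD}}\hat c_j .$$

Let $j\in\mathrm{LD}$. By the Cauchy–Binet formula, $\det X_j(x)=\sum_Ba_B\prod_{i\in B}x_i$, where $a_B>0$ and $B$ runs over the bases of a linear matroid of rank $N_j$. We denote its base polytope by $\mathcal B_j$ as well. For $p\in\mathcal B_j$, let

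$$
g_j(p)=\max_\mu\sum_B\mu_B\log\frac{a_B}{\mu_B}
=\inf_\theta\Big[\log\det\sum_{i\in E_j}e^{\theta_i}A_i-\theta^Tp\Big].\tag{2}
$$

Here $\mu$ runs over the distributions on bases whose mean indicator vector is $p$. The second equality is the usual maximum entropy duality (see [17]).

We introduce a variable $p_i$ for each item of a logdet block. Let $\mathcal F$ be the polytope of the points $v=(x,p)$ such that

$$
x|_{E_j}\in\mathcal B_j\quad(j\notin\mathrm{LD}),\qquad\quad p|_{E_j}\in\mathcal B_j,\ \ p_i\le x_i\le1\quad(j\in\mathrm{LD},\ i\in E_j).
$$

Its vertices are 0-1 vectors. Indeed, in a logdet block, $(x,p)$ is the mean of the pair obtained by drawing a base with mean $p$ and then adding each remaining item with probability $(x_i-p_i)/(1-p_i)$. With $0\log0=0$, the relaxed objective is

$$
\bar f(x,p)=c^Tx+\sum_{j\in\mathrm{LD}}\hat c_j\Big[g_j(p)+\sum_{i\in E_j}p_i\log x_i\Big].
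$$

**Proposition 1** *The relaxation has the following properties.*

1. *Let $x\in[0,1]^E$ satisfy $x|_{E_j}\in\mathcal B_j$ for $j\notin\mathrm{LD}$. For $j\in\mathrm{LD}$, suppose that $X_j(x)\succ0$ and that $\rho_i=A_i\bullet X_j(x)^{-1}\le1$ for all $i\in E_j$ with $x_i>0$. Then $p_i=\rho_ix_i$ gives a point of $\mathcal F$ with $\bar f(x,p)\ge f(x)$. This applies to every feasible solution of (1) with finite value.*
2. *If $(x,p)\in\mathcal F$ and $x$ is a 0-1 vector, then $g_j(p)\le\log\det X_j(x)$ for all $j\in\mathrm{LD}$.*
3. *$\bar f$ is concave on $\mathcal F$.*

*Proof:* The distribution $\mu_B=a_B\prod_{i\in B}x_i/\det X_j(x)$ has mean $(\rho_ix_i)$. Substituting it in (2) proves the first statement. If $x_i=1$, then $\rho_i$ is a probability and so is at most one.

In the second statement, every $\mu$ in (2) is supported on bases contained in the support of $x$, and Jensen's inequality applies.

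For $x>0$, the bracket in $\bar f$ equals $\inf_\theta[\log\det\sum x_ie^{\theta_i}A_i-\theta^Tp]$, which is an infimum of concave functions of $(x,p)$. Concavity extends to $\mathcal F$ by continuity (Lemma 1 below). ■

We recall the faces of a base polytope $\mathcal B_j$ with rank function $r$ [15]. A set $H$ is tight at a point $p$ if $p(H)=r(H)$. Take a maximal chain $\emptyset=H_0\subset\dots\subset H_l=E_j$ of tight sets. Their equations define the smallest face containing $p$, and its tangent space is

$$\{h:\ h(H_k\setminus H_{k-1})=0,\ \ k=1,\dots,l\}.\tag{3}$$

Every integral coordinate of $p$ forms a layer $H_k\setminus H_{k-1}$ by itself.

### 2.2 The barrier and the potential function

Throughout the construction and its analysis, we assume

$$W\le1,\qquad 1/m\le\varepsilon\le1,\qquad \operatorname{Tr}C_i=\varepsilon\quad(i\in E).\tag{4}$$

This normalization is removed in the proof of Theorem 1. Fix $\gamma\in(0,1]$, and put $\alpha=\gamma/2$ and $K=256/\alpha^2$. We use the following functions on $[0,1]$:

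$$
\omega(u)=\frac{\sqrt u+\alpha u}{\sqrt u+\alpha},\qquad
\psi(u)=Ku\sqrt{1-\sqrt u},
$$

$$
\chi(u)=\int_0^u(u-w)\frac{1+\alpha/\sqrt w}{1-w}\,dw,\qquad \phi(u)=u\log u+\chi(u).
$$

For $j\in\mathrm{LD}$, we replace the bracket in $\bar f$ by

$$
\Phi_j(x,p)=g_j(p)+\sum_{i\in E_j}\big[\phi(p_i)-x_i\phi(p_i/x_i)\big].
$$

The $i$th summand is taken to be zero when $x_i=0$. It also vanishes when $x_i=1$.

Next we define the barrier. Choose a rational number $\sigma$ between $\sqrt{K\varepsilon}+K\varepsilon$ and $4/3$ times this value. Put $t=1+3\sigma$, so that

$$t\le(1+2\sqrt{K\varepsilon})^2=(1+64\sqrt\varepsilon/\gamma)^2.\tag{5}$$

We maintain a vector $z\ge x$, where $z_i$ is the amount of item $i$ charged to the semidefinite constraint. Let $\mathcal L=\{i:0<z_i<1\}$ be the set of *live* items, and put

$$
R=(tI-C(z))^{-1},\qquad q_i=C_i\bullet R,\qquad s_i=z_i-x_i-\psi(z_i)q_i .
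$$

We call $(v,z)$ a *state* if

$$v=(x,p)\in\mathcal F,\qquad x\le z\le\mathbf 1,\qquad C(z)\prec tI,\qquad s_i>0\quad(i\in\mathcal L).$$

Every state satisfies $C(x)\prec tI$. For a small number $\nu>0$, the barrier and the potential are

$$
U=\operatorname{Tr}R+\sum_{i\in\mathcal L}\Big(z_i+\frac1{s_i}\Big),\qquad
\Psi=c^Tx+\sum_{j\in\mathrm{LD}}\hat c_j\Phi_j+\nu\big(\|v\|^2-U\big).
$$

**Proposition 2** *Let $v\in\mathcal F$ and $C(x)\preceq I$, and put $z_i=\min\{1,(1+\sigma)x_i+\sigma/m\}$. Then $(v,z)$ is a state, $R\preceq I/\sigma$, and $s_i\ge\sigma/(m(1+\sigma))$ for $i\in\mathcal L$.*

*Proof:* We have $C(z)\preceq(1+2\sigma)I$. Hence $R\preceq I/\sigma$ and $q_i\le\varepsilon/\sigma$. Since $\sigma(\sigma-K\varepsilon)\ge K\varepsilon$, we have $K\varepsilon/\sigma\le\sigma/(1+\sigma)$. Using $\psi(z_i)\le Kz_i$, we obtain $s_i\ge z_i/(1+\sigma)-x_i$, which is the stated bound. ■

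The curvature of $g_j$ can be very large, so the algorithm works with a smoothed function. Take a face of $\mathcal B_j$, given by a chain $(H_k)$. For $i\in H_k\setminus H_{k-1}$, let $\tilde A_i=Q_kA_iQ_k$, where $Q_k$ is the orthogonal projection onto the common kernel of the matrices indexed by $H_{k-1}$. By block triangularity, this replacement preserves $a_B$ for the bases on the face and turns all other $a_B$ into zero. By the first formula in (2), it does not change $g_j$ on the face. For a small $\kappa>0$, put

$$
\Lambda(\theta)=\log\det\sum_{i\in E_j}e^{\theta_i}\tilde A_i,\qquad
\tilde g_j(p)=\min_\theta\Big[\Lambda(\theta)-\theta^Tp+\frac\kappa2\|\theta\|^2\Big].\tag{6}
$$

We write $\tilde\Phi_j$ and $\tilde\Psi$ for the functions obtained by using $\tilde g_j$ in place of $g_j$, with the smallest face containing the current point.

### 2.3 The rounding algorithm

The positive parameters $\nu,\xi,\kappa,\tau$ are chosen in §3, in this order.

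**The rounding algorithm.** The input is a rational point $v^0=(x^0,p^0)\in\mathcal F$ with $C(x^0)\preceq I$.

1. Form the initial state by Proposition 2.
2. Apply the following *cleaning steps* until none applies.
   - (a) Write $v$ as a convex combination of at most $2m+1$ affinely independent vertices of $\mathcal F$. Discard those with coefficient less than $\xi$, and renormalize to obtain $v'$. If the smallest face containing $v'$ is smaller than that containing $v$, set $v:=v'$.
   - (b) If a live item has $z_i>1-\xi$, set $z_i:=1$.
   - (c) If a live item has $x_i=0$, set $z_i:=0$.
3. If $x$ is a 0-1 vector, output $x$ and stop.
4. Compute $\partial U/\partial z_k$ $(k\in\mathcal L)$ to within $1/4$. If a computed value exceeds $3/4$, decrease that $z_k$ by $\tau$ and return to Step 2.
5. Let $\mathcal T$ be the space of directions $(\Delta v,\Delta z)$ with $\Delta v$ tangent to the smallest face containing $v$ and $\Delta z$ supported on $\mathcal L$. Compute an approximate unit eigenvector $d\in\mathcal T$ for the largest eigenvalue of the Hessian of $\tilde\Psi$ on $\mathcal T$. Move to the better of $(v,z)\pm\tau d$ with respect to $\tilde\Psi$, and return to Step 2.

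Our main results are the next two theorems. They concern the data of §2.1, with any $\varepsilon>0$ and any $\gamma,\eta\in(0,1]$. "Polynomial time" means that the numbers of bit operations and oracle calls are polynomial in the input length, $1/\gamma$ and $1/\eta$.

**Theorem 1** *Let $(x^0,p^0)\in\mathcal F$ be a rational point with $C(x^0)\preceq I$. Let $\rho\le1$ satisfy $p_i^0\le\rho x_i^0$ in all logdet blocks ($\rho=1$ is always admissible). Applied to suitably normalized data, the rounding algorithm finds in deterministic polynomial time a 0-1 vector $x$ which satisfies the matroid constraints and*

$$
C(x)\preceq\Big(1+\frac{65\sqrt\varepsilon}{\gamma}\Big)^2I,\qquad
f(x)\ge\bar f(x^0,p^0)-(\rho+\gamma\sqrt\rho)\hat N-\eta W .
$$

*If $p^0=x^0$ on a logdet block $E_j$, then exactly $N_j$ items of that block are selected.*

**Theorem 2** *Suppose that (1) is feasible and has a finite optimal value $f^*$. Then one can find in deterministic polynomial time a 0-1 vector $x$ which satisfies the matroid constraints and*

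$$
C(x)\preceq\Big(1+\frac{70\sqrt\varepsilon}{\gamma}\Big)^2I,\qquad f(x)\ge f^*-(1+\gamma)\hat N-\eta W .
$$

Items with $C_i\not\preceq I$ may be deleted from (1), after which $\operatorname{Tr}C_i\le\operatorname{rank}C_i$. Hence, for $C_i$ of bounded rank and fixed $\gamma$, Theorem 2 gives a constant violation without any smallness assumption.

Theorem 1 also applies to the continuous version of (1), which is a problem of the kind solved in [19]. If its solution has $A_i\bullet X_j(x^0)^{-1}\le\rho\le1$ on its support, then, by Proposition 1, rounding loses at most $(\rho+\gamma\sqrt\rho)\hat N+\eta W$ from the continuous value.

We record the two cases with a single block.

**Corollary 1** *Let $x^0$ be a rational point in the base polytope of an arbitrary matroid, with $C(x^0)\preceq I$, $C_i\succeq0$ and $\operatorname{Tr}C_i\le\varepsilon$. Then one can find in polynomial time a base $B$ with*

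$$\sum_{i\in B}C_i\preceq(1+65\sqrt\varepsilon)^2I,\qquad c(B)\ge c^Tx^0-\eta\|c\|_1 .$$

**Corollary 2** *Let the $A_i$ be rank-one orthogonal projections of $\mathbb R^N$, and let $x^0\ge0$ be rational with $\sum x_i^0A_i=I$. Suppose that $C(x^0)\preceq I$, $C_i\succeq0$ and $\operatorname{Tr}C_i\le\varepsilon$. Then one can find in polynomial time a set $B$ of $N$ items with*

$$\det\sum_{i\in B}A_i\ge e^{-(1+\gamma)N-\eta},\qquad \sum_{i\in B}C_i\preceq(1+65\sqrt\varepsilon/\gamma)^2I .$$

The first follows from Theorem 1 with $\mathrm{LD}=\emptyset$ and $\gamma=1$. The second follows with $p^0=x^0$, since $\bar f(x^0,p^0)\ge0$ by Proposition 1. For $C_i=A_i$, it extracts from a decomposition of the identity a basis which has bounded operator norm and nearly attains the exponential rate in the Dvoretzky–Rogers volume bound.

### 2.4 Preliminary observations

**Proposition 3** *For $0<u<1$, the following hold.*

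1. *$\omega$ is increasing, $u<\omega(u)<1-\alpha(1-u)/2$, and $\omega(u)\le\sqrt u/\alpha$.*
2. *$1/\phi''(u)=u-u^2/\omega(u)$, and $0\le\chi(u)\le u(u+\gamma\sqrt u)$.*
3. *$\psi$ is concave, and*
$$|\psi''(u)|\ge\frac{K}{2(1-u)},\qquad \frac{\psi'(u)^2}{|\psi''(u)|}\le\frac{3\psi(u)}{\sqrt u},\qquad -\psi'(u)\le\frac{\psi(u)}{1-u}.$$

*Proof:* The first statement follows from

$$\omega(u)-u=\frac{\sqrt u\,(1-u)}{\sqrt u+\alpha},\qquad 1-\omega(u)=\frac{\alpha(1-u)}{\sqrt u+\alpha},\qquad \alpha(1+\alpha\sqrt u)\le\sqrt u+\alpha .$$

The first identity also gives $\phi''(u)=1/u+1/(\omega(u)-u)$. The bound on $\chi$ follows from $(u-w)/(1-w)\le u$.

For the third statement, put $w=\sqrt u$. Then

$$\psi'(u)=K\frac{4-5w}{4\sqrt{1-w}},\qquad \psi''(u)=-K\frac{6-5w}{16w(1-w)^{3/2}}.$$

The first inequality follows from $6-5w\ge2\sqrt{5(1-w)}$ and $(1+w)/w\ge2$. The second follows from

$$\frac{\psi'^2}{\psi|\psi''|}=\frac{(4-5w)^2}{w(6-5w)}\le\frac8{3w}.$$

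The last is due to concavity and $\psi(1)=0$. ■

The $i$th summand of $\Phi_j$ equals $p_i\log x_i+\chi(p_i)-x_i\chi(p_i/x_i)$. Since $p(E_j)=N_j$, Proposition 3 shows that $p\le\rho x$ implies

$$
c^Tx+\sum_{j\in\mathrm{LD}}\hat c_j\Phi_j(x,p)\ \ge\ \bar f(x,p)-(\rho+\gamma\sqrt\rho)\hat N .\tag{7}
$$

Let $\theta$ be the minimizer in (6), and put $\tilde p=\nabla\Lambda(\theta)$ and $\Sigma=\nabla^2\Lambda(\theta)$. These are the mean and the covariance of a random base on the face, drawn with probability proportional to $a_Be^{\theta(B)}$. In particular, the range of $\Sigma$ is tangent to the face. Write $e^{\theta_i}\tilde A_i=u_iu_i^T$, and let $\Pi_{ik}=u_i^T(\sum_lu_lu_l^T)^{-1}u_k$. Differentiation gives

$$
\tilde p_i=\Pi_{ii},\qquad \Sigma=\operatorname{Diag}(\tilde p)-\Pi\circ\Pi,\qquad p-\tilde p=\kappa\theta,\qquad \nabla^2\tilde g_j(p)=-(\Sigma+\kappa I)^{-1}.\tag{8}
$$

The entrywise square $\Pi\circ\Pi$ is positive semidefinite by the Schur product theorem.

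**Lemma 1** *There is a number $\Gamma$, bounded by a polynomial in the input length, with the following properties.*

1. *On $\mathcal F$, the functions $g_j$, $\Phi_j$ and $\bar f$ are bounded by $\Gamma$ in absolute value. Their values at $v$ and $v'$ differ by at most $\Gamma\|v-v'\|_\infty^{1/2}$.*
2. *If $0<\kappa\le1$ and $p$ lies on the face used in (6), then $0\le\tilde g_j(p)-g_j(p)\le\Gamma\sqrt\kappa$ and $\|\tilde p-p\|_\infty\le\Gamma\sqrt\kappa$.*

The proof is deferred to §5.1.

## 3 Proof of the main theorems

We call a quantity *moderate* if it is bounded by a polynomial in the input length, $1/\gamma$ and $1/\eta$. A state is *clean* if no cleaning step applies. We write $F=\{i:0<x_i<1\}$.

At a clean state we have $\mathcal L\subseteq F$. Moreover, every valid inequality for $\mathcal F$ with integer data has slack either zero or at least $\xi$ at $v$. Indeed, if it is not tight at $v$, then it is not tight at $v'$, so it has slack at least one at a vertex whose coefficient is at least $\xi$.

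We first count the directions supplied by the blocks.

**Lemma 2** *Let $1/\nu$ and $1/\xi$ be moderate. There is $\kappa_0>0$, with $1/\kappa_0$ moderate, such that the following holds for $\kappa\le\kappa_0$ at every clean state. The tangent space of the smallest face containing $v$ has a subspace $V$ with*

$$\dim V\ge\sum_{i\in F}(1-\omega(x_i)),$$

*such that the second derivative of each $\tilde\Phi_j$ along $\Delta v\in V$ is at least $-\nu\|\Delta v\|^2$.*

*Proof:* We construct $V$ as a direct sum over the blocks.

Let $j\notin\mathrm{LD}$. On each layer consisting of fractional coordinates, the sum of $x$ is a positive integer. Hence there are at most $x(F\cap E_j)$ such layers, and the space (3) has dimension at least $\sum_{i\in F\cap E_j}(1-x_i)$. This suffices because $\omega(x_i)\ge x_i$.

Let $j\in\mathrm{LD}$, and put $F^+=\{i\in F\cap E_j:p_i>0\}$. For $i\in F^+$ we have $\xi\le p_i\le1-\xi$. Define

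$$\delta_i=\frac1{\phi''(p_i)}=p_i-\frac{p_i^2}{\omega(p_i)},\qquad \tilde\delta_i=\tilde p_i-\frac{\tilde p_i^2}{\omega(p_i)} .$$

Then $\delta_i\ge\xi^2/3$, and $|\tilde\delta_i-\delta_i|\le3\Gamma\sqrt\kappa/\xi$ by Lemma 1. We choose $\kappa_0$ so that $\tilde\delta_i>0$ and $|1/\tilde\delta_i-1/\delta_i|\le\nu$.

By (8), on the index set $F^+$,

$$\Sigma-\operatorname{Diag}(\tilde\delta)=\operatorname{Diag}\big(\tilde p_i^2/\omega(p_i)\big)-\Pi\circ\Pi .$$

Scale the diagonal matrix on the right to the identity. Then $\Pi\circ\Pi$ becomes a positive semidefinite matrix of trace $\sum_{F^+}\omega(p_i)\le\sum_{F^+}\omega(x_i)$. The number of its eigenvalues exceeding one is at most this trace. Therefore

$$w^T\Sigma w\ge\sum_{i\in F^+}\tilde\delta_iw_i^2\tag{9}$$

on a subspace of $\mathbb R^{F^+}$ of dimension at least $\sum_{F^+}(1-\omega(x_i))$.

For $w$ in this subspace, extended by zero, put $\Delta p=\Sigma w$. Put $\Delta x_i=x_i\Delta p_i/p_i$ for $i\in F^+$, and $\Delta x_i=0$ otherwise. This direction is tangent to the face, and the map $w\mapsto\Delta v$ is injective by (9).

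Along this direction, $p_i/x_i$ is constant for $i\in F^+$, so $x_i\phi(p_i/x_i)$ is linear. The summands with $i\notin F^+$ remain zero, because either $x_i=1$ or $p_i=0$ throughout the face. Thus the second derivative of $\tilde\Phi_j$ is

$$\sum_{i\in F^+}\frac{\Delta p_i^2}{\delta_i}-\Delta p^T(\Sigma+\kappa I)^{-1}\Delta p .$$

By (9),

$$
\sum_{i\in F^+}\frac{\Delta p_i^2}{\tilde\delta_i}\ \ge\ 2w^T\Delta p-\sum_{i\in F^+}\tilde\delta_iw_i^2\ \ge\ w^T\Sigma w\ \ge\ \Delta p^T(\Sigma+\kappa I)^{-1}\Delta p .
$$

So the second derivative is at least $-\nu\|\Delta p\|^2$.

Finally, for $i\in F\cap E_j$ with $p_i=0$, the coordinate $x_i$ is free on the face and does not affect $\tilde\Phi_j$. Adding these coordinate directions gives the required dimension. ■

The next lemma gives the complementary count for the barrier. Dots denote derivatives along a straight line with direction $(\Delta x,\Delta z)$.

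**Lemma 3** *Consider a state with $\emptyset\ne\mathcal L\subseteq F$ and $\partial U/\partial z_k\le1$ for all $k\in\mathcal L$. There is a subspace $\mathcal Y\subseteq\mathbb R^{\mathcal L}$ with*

$$\dim\mathcal Y>\sum_{i\in\mathcal L}\omega(x_i)$$

*such that $\ddot U\le-(\varepsilon/t)\|y\|^2$ whenever $\Delta z=y\in\mathcal Y$ and $\dot s_i=0$ for all $i\in\mathcal L$.*

*Proof:* All indices run over $\mathcal L$, and $\psi_i,\psi_i',\psi_i''$ denote values at $z_i$. Put

$$
\lambda_i=s_i^{-2},\qquad T_{ik}=\operatorname{Tr}(C_iRC_kR),\qquad P=R\Big(I+\sum_i\lambda_i\psi_iC_i\Big)R,\qquad b_k=\frac{1-x_k}{1-z_k}\ge1 .
$$

For positive semidefinite $A$ and $B$, we have $0\le\operatorname{Tr}AB\le\operatorname{Tr}A\,\operatorname{Tr}B$. This gives

$$0\le T_{ik}\le q_iq_k,\qquad \operatorname{Tr}(PC_kRC_k)\le(P\bullet C_k)\,q_k.\tag{10}$$

*First derivatives.* Since $\partial R/\partial z_k=RC_kR$, we have

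$$\frac{\partial U}{\partial z_k}=1+P\bullet C_k-\lambda_k(1-\psi_k'q_k).$$

The condition $s_k>0$ means $\psi_kq_k<z_k-x_k$. Hence $1-\psi_k'q_k\le1+\psi_kq_k/(1-z_k)\le b_k$ by Proposition 3. The hypothesis now yields

$$\sum_i\lambda_i\psi_iT_{ik}\ \le\ P\bullet C_k\ \le\ \lambda_kb_k .\tag{11}$$

*Second derivatives.* Let $Y=C(y)$. Then $\dot q=Ty$, $\ddot R=2RYRYR$, and

$$\ddot s_i=-\psi_i''q_iy_i^2-2\psi_i'y_i(Ty)_i-\psi_i\,C_i\bullet\ddot R .$$

Put $D_i=\lambda_iq_i|\psi_i''|$. When $\dot s=0$, we obtain

$$
\ddot U=\operatorname{Tr}\ddot R-\sum_i\lambda_i\ddot s_i
=2\operatorname{Tr}(PYRY)-\sum_iD_iy_i^2+2\sum_i\lambda_i\psi_i'y_i(Ty)_i .
$$

By the arithmetic-geometric mean inequality and Proposition 3,

$$2\lambda_i\psi_i'y_i(Ty)_i\le\frac12D_iy_i^2+\frac{6\lambda_i\psi_i}{q_i\sqrt{z_i}}(Ty)_i^2 .$$

If $y$ is supported on a set $J\subseteq\mathcal L$, this estimate is needed only for $i\in J$. Therefore

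$$
\ddot U\le y^TG^Jy-\frac12\sum_{i\in J}D_iy_i^2,\qquad
y^TG^Jy\overset{\rm def}{=}2\operatorname{Tr}(PYRY)+\sum_{i\in J}\frac{6\lambda_i\psi_i}{q_i\sqrt{z_i}}(Ty)_i^2 .
$$

The matrix $G^J$, indexed by $J$, is positive semidefinite. At most $4\sum_{k\in J}G^J_{kk}/D_k$ of its eigenvalues relative to $\operatorname{Diag}(D)$ exceed $1/4$. Hence $\ddot U\le-\frac14\sum D_iy_i^2$ on a subspace $\mathcal Y_J$ with

$$\dim\mathcal Y_J\ge\sum_{k\in J}\Big(1-\frac{4G^J_{kk}}{D_k}\Big).\tag{12}$$

Since $\lambda_i\ge1$, $q_i\ge\varepsilon/t$ and $|\psi_i''|\ge K/2\ge4$, the asserted bound on $\ddot U$ holds on $\mathcal Y_J$.

*Choice of $J$.* By (10),

$$
G^J_{kk}\le q_k\Big[2P\bullet C_k+\frac{6\lambda_k\psi_kq_k^2}{\sqrt{z_k}}+6\sum_{i\in J\setminus\{k\}}\frac{\lambda_i\psi_iT_{ik}}{\sqrt{z_i}}\Big].\tag{13}
$$

The first term in the bracket is at most $2\lambda_kb_k$ by (11). The second is at most $\lambda_kb_k$, because

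$$
\frac{\psi_kq_k^2}{\sqrt{z_k}}\le\frac{(z_k-x_k)^2}{Kz_k^{3/2}\sqrt{1-\sqrt{z_k}}}\le\frac{\sqrt{1-x_k}}{K\sqrt{(1-z_k)/2}}=\frac{\sqrt{2b_k}}K .
$$

The third contains the unbounded factors $1/\sqrt{z_i}$. To cancel them, we put each $i$ into $J$ independently with probability

$$\pi_i=\min\{1,\,2\sqrt{z_i}/\alpha\}.$$

Given $k\in J$, the expectation of the third term is at most $(12/\alpha)\lambda_kb_k$ by (11). Consequently,

$$
\mathbb E\Big[\frac{4G^J_{kk}}{D_k}\,\Big|\,k\in J\Big]\le\frac{4(3+12/\alpha)\,b_k}{|\psi_k''|}\le\frac{120}{\alpha K}(1-x_k)\le\frac\alpha2(1-x_k).
$$

By (12), some $J$ satisfies

$$\dim\mathcal Y_J\ge\sum_{k\in\mathcal L}\pi_k\Big(1-\frac\alpha2(1-x_k)\Big).$$

Each summand exceeds $\omega(x_k)$. For $\pi_k=1$, this is stated in Proposition 3. Otherwise the summand is at least $\sqrt{z_k}/\alpha>\sqrt{x_k}/\alpha\ge\omega(x_k)$. We take $\mathcal Y=\mathcal Y_J$. ■

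**Lemma 4** *Let $\kappa\le\kappa_0$. Whenever the algorithm reaches Step 5, the Hessian of $\tilde\Psi$ on $\mathcal T$ has an eigenvalue at least $\nu\varepsilon/t$.*

*Proof:* At Step 5 the state is clean, $F\ne\emptyset$, and $\partial U/\partial z_k\le1$ on $\mathcal L$. If $\mathcal L\neq\emptyset$, Lemmas 2 and 3 give

$$\dim V+\dim\mathcal Y>\sum_{i\in F}(1-\omega(x_i))+\sum_{i\in\mathcal L}\omega(x_i)\ge|\mathcal L| .$$

Hence the $|\mathcal L|$ linear equations $\dot s_i=0$ have a nonzero solution $(\Delta v,y)\in V\times\mathcal Y$. If $\mathcal L=\emptyset$, then $U$ does not depend on $v$ and $\dim V>0$. In that case we take $y=0$ and any nonzero $\Delta v\in V$.

Since $\sum\hat c_j\le1$, the second derivative of $\tilde\Psi$ along $(\Delta v,y)$ is at least

$$-\nu\|\Delta v\|^2+2\nu\|\Delta v\|^2+\frac{\nu\varepsilon}t\|y\|^2 .$$

The lemma follows because $\varepsilon/t\le1$. ■

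The subspaces $V$ and $\mathcal Y$ and the random set $J$ are used only in the analysis. The algorithm does not construct them.

**Proof of Theorem 1**

Assume first that (4) holds. Let $U^0$ and $\Psi^0$ be the initial values. By Proposition 2, $U^0$ is moderate. Choose $\nu$, with $1/\nu$ moderate, so that

$$\nu(2m+U^0)\le\eta/2.\tag{14}$$

By Lemma 1, there is a moderate $\bar U$ such that $\Psi\ge\Psi^0-1$ implies $U\le\bar U$. In that case

$$\|R\|\le\bar U,\qquad z_i\ge s_i\ge1/\bar U\quad(i\in\mathcal L).\tag{15}$$

We show inductively that every iterate is a state with $\Psi\ge\Psi^0-\eta/2$, so that (15) is always available. There are two kinds of steps.

1. *Cleaning steps.* The face and the set $\mathcal L$ never grow, and each cleaning step shrinks one of them. So there are at most $3m$ such steps.

   Step (c) decreases $R$ in the semidefinite order and does not decrease any remaining $s_i$. It therefore does not increase $U$. Steps (a) and (b) change each coordinate by at most $(2m+1)\xi$, and (b) also removes a positive term from $U$. By (15) and Lemma 1, for small $\xi$ they lead to a state and decrease $\Psi$ by at most $\sqrt\xi$ times a moderate number independent of $\xi$ and $\kappa$. We choose $\xi$, with $1/\xi$ moderate, so that each loss is at most $\eta/(12m)$.

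2. *Ascent steps (Steps 4 and 5).* Choose $\kappa\le\kappa_0$, with $1/\kappa$ moderate, so that $0\le\tilde\Psi-\Psi\le\eta/(16m)$.

   At a clean state, all nonzero slacks of $\mathcal F$ and all $1-z_i$ $(i\in\mathcal L)$ are at least $\xi$, and (15) holds. Hence a ball in $(v,z)+\mathcal T$, whose radius has a moderate reciprocal, consists of states with the same face and the same $\mathcal L$. On this ball, the first three derivatives of $\tilde\Psi$ are moderate (see §5.2).

   We can therefore choose $\tau$, with $1/\tau$ moderate, so that Taylor's formula gives the following gains in $\tilde\Psi$. Step 4 gains at least $\nu\tau/4$, since the true derivative of $U$ is at least $1/2$. Step 5 gains at least $\nu\varepsilon\tau^2/(8t)$ by Lemma 4, since the first-order terms cancel in the average of the two trial points.

The ascent steps form at most $3m+1\le4m$ runs between cleaning steps. Within a run, $\tilde\Psi$ is a fixed function and increases. So $\Psi$ never falls more than $\eta/(16m)$ below its value at the start of the run. The total loss is at most $\eta/4+\eta/4$, which completes the induction.

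Since $\tilde\Psi$ stays in a moderate range, each run has moderate length. Thus the algorithm stops after polynomially many steps. Each step takes polynomial time by §5.2.

At termination, $x$ is a 0-1 vector satisfying the matroid constraints, and $C(x)\prec tI$. Moreover, $\Phi_j=g_j(p)\le\log\det X_j(x)$ by Proposition 1. Using (14) and (7), we obtain

$$
f(x)\ge\Psi-2m\nu\ge\Psi^0-\frac\eta2-2m\nu\ge\bar f(x^0,p^0)-(\rho+\gamma\sqrt\rho)\hat N-\eta .
$$

An equality $p_i=x_i$ is preserved by every step, and $p(E_j)=N_j$. This gives the last assertion of the theorem.

It remains to remove (4).

- If $W>0$, divide the objective by $W$.
- If $\varepsilon<1/m$, every 0-1 vector satisfies $C(x)\preceq I$, and we run the algorithm with $\varepsilon=1/m$.
- If $\varepsilon>1$, run it on the matrices $C_i/\varepsilon$ with trace bound one. By (5), the output has $\|C(x)\|\le\varepsilon(1+64/\gamma)^2\le(65\sqrt\varepsilon/\gamma)^2$.
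- Once $\varepsilon\le1$, append to $C_i$ an $m\times m$ diagonal block whose $i$th entry is $\varepsilon-\operatorname{Tr}C_i$ and whose other entries are zero. This equalizes the traces and preserves $C(x^0)\preceq I$. ■

**Proof of Theorem 2**

As above, we may assume $W\le1$ and $\varepsilon\ge1/m$. Consider the concave function

$$\bar f(v)-10m(2\Gamma+1)\max\{0,\lambda_{\max}(C(x))-1\}\tag{16}$$

on $\mathcal F$. By Proposition 1 and Lemma 1, its maximum is at least $\max\{f^*,-\Gamma\}$. We compute a rational point $v^0\in\mathcal F$ whose value is within $\eta/2$ of the maximum (see §5.2). Then

$$\bar f(v^0)\ge f^*-\frac\eta2,\qquad C(x^0)\preceq\Big(1+\frac1{10m}\Big)I .$$

Apply Theorem 1 to the matrices $C_i/(1+\frac1{10m})$, with $\rho=1$ and tolerance $\eta/2$. This gives the bound on $f$. For $u=\sqrt\varepsilon/\gamma\ge1/m$, we have

$$\frac{1+70u}{1+65u}\ge1+\frac5{66m}\ge\sqrt{1+\frac1{10m}},$$

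which gives the bound on $C(x)$. ■

## 4 Concluding remark

We have shown that a weighted logdet objective with rank-one data on disjoint blocks can be rounded together with a semidefinite packing constraint, with constants independent of the weights and the matrix sizes. We have not tried to optimize the numerical constants or the degree of the running time.

The order $\sqrt\varepsilon$ in Theorem 1 cannot be improved. Let $\mathbf e_0,\dots,\mathbf e_l$ be the coordinate vectors and $\varepsilon=2/l$. For $j=1,\dots,l$, let a matroid block choose one of the two matrices $(\mathbf e_0\pm\mathbf e_j)(\mathbf e_0\pm\mathbf e_j)^T/l$, each with $x_i^0=1/2$. Add compulsory items $\mathbf e_j\mathbf e_j^T/l$ until $C(x^0)=I$. Then every 0-1 choice has norm $1+\sqrt{\varepsilon/2}$.

Theorem 1 also fails if the same items may lie in both a logdet block and a matroid block, since perfect matchings of a bipartite graph can then be expressed. Join two vertices by $l$ disjoint paths with $2l^2-1$ edges each. Give the matrix $\mathbf e_k\mathbf e_k^T/l$ to the odd-numbered edges of the $k$th path, and zero to the other edges. The average of the $l$ perfect matchings has $C(x^0)=I$, while each of them has norm $l$.

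Our proof uses $C_i\succeq0$ in (10) and (11). Extending the result to semidefinite constraints with indefinite coefficients is left open.

## 5 Appendix

### 5.1 Proof of Lemma 1

Let $L\ge m$ be a polynomial bound on all $|\log a_B|$. By (2), $-L\le g_j\le2L$. We first bound the minimizer $\theta$ in (6), for $p$ on the face. Bounds of this kind are due to Straszak and Vishnoi [17]. We give a direct argument for our case.

Let $r$ be the rank function of the matroid represented by the $\tilde A_i$. Sort the numbers $\theta_i$ together with $0$, and suppose that two consecutive ones differ by $\Delta\ge1$. Let $H$ be the set of items above this gap. By (8), $\theta(E_j)=0$. Hence $\theta(H)=-\theta(E_j\setminus H)\ge\Delta$, on whichever side of the gap $0$ lies. Therefore

$$\kappa\le\kappa\,\theta(H)=p(H)-\tilde p(H)\le r(H)-\tilde p(H).$$

A base $B$ with $|B\cap H|<r(H)$ can exchange an item outside $H$ for one in $H$. This multiplies $a_Be^{\theta(B)}$ by at least $e^{\Delta-2L}$. Each base arises from at most $m^2$ such exchanges. So the bases with $|B\cap H|<r(H)$ have total probability at most $m^2e^{2L-\Delta}$, and $r(H)-\tilde p(H)\le m^3e^{2L-\Delta}$. It follows that $\Delta\le2L+\log(m^3/\kappa)$. Summing over the gaps gives

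$$\|\theta\|_\infty\le m\big(2L+\log(m^3/\kappa)\big).\tag{17}$$

Together with $p-\tilde p=\kappa\theta$, this proves the bound on $\tilde p$. The value $\tilde g_j(p)$ decreases to $g_j(p)$ as $\kappa\downarrow0$, and its derivative with respect to $\kappa$ is $\|\theta\|^2/2$. Integrating and using (17) completes the proof of the second statement.

Now take $\mathcal B_j$ itself as the face. Since $\nabla\tilde g_j=-\theta$, (17) bounds the Lipschitz constant of $\tilde g_j$ on $\mathcal B_j$. The choice $\kappa=\|p-p'\|_\infty$ gives the first statement for $g_j$.

For the remaining terms, note that $|\phi'(u)|\le2+|\log u|+2|\log(1-u)|$, which is square integrable. Hence $\phi$ is bounded and Hölder continuous with exponent $1/2$, with absolute constants. If $(x_i,p_i)$ and $(x_i',p_i')$ differ by at most $\Delta$ in each coordinate and $x_i,x_i'>0$, then $|p_i/x_i-p_i'/x_i'|\le2\Delta/x_i'$. Thus $x_i\phi(p_i/x_i)$ changes by $O(\sqrt\Delta)$. The case of a zero coordinate follows from the boundedness of $\phi$. This proves the statement for $\Phi_j$. The same argument with $u\log u$ in place of $\phi$ proves it for $\bar f$. ■

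### 5.2 Carrying out the steps in polynomial time

*Polyhedral operations.* Separation over $\mathcal F$ and maximal chains of tight sets are computed by submodular function minimization [15]. A rational point can then be decomposed into affinely independent vertices in polynomial time [7, §6.5].

*Derivatives.* Consider the ball used in the proof of Theorem 1. Each argument of $\phi$ in a summand of $\tilde\Phi_j$ that does not vanish identically is either constant or bounded away from $0$ and $1$ by the reciprocal of a moderate number. The same bound holds for the live $z_i$, and $\|R\|$ and $1/s_i$ are moderate. So the explicit terms of $\tilde\Psi$ have moderate derivatives up to order three.

The second and third derivatives of $\Lambda$ are central moments of a 0-1 vector. By (8), those of $\tilde g_j$ are at most $\kappa^{-3}$ times a polynomial in $m$. Its gradient is bounded by (17).

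The function minimized in (6) is $\kappa$-strongly convex and has an $(m+1)$-Lipschitz gradient. Gradient descent therefore finds $\theta$ to any inverse-polynomial accuracy in polynomial time. Thus $\tilde\Psi$, its gradient and its Hessian can be evaluated to such accuracy, which is all that Steps 4 and 5 require. Specifically, in Step 5 we take a rational $d\in\mathcal T$ with $\|d\|\le1$ along which the second derivative is at least $\nu\varepsilon/(2t)$. We compare the two trial values to within $\nu\varepsilon\tau^2/(16t)$.

*Bit lengths.* By (3), $\mathcal T$ has a basis of vectors with entries $0,\pm1$. We take $d$ to be a combination of them with dyadic coefficients of a fixed polynomial length. Then $v$ remains exactly on its face, and an ascent step adds polynomially many bits to the common denominator of the state. A cleaning step (a) enlarges the common denominator of $v$ by a factor of at most a subdeterminant of a 0-1 matrix of order $2m+1$. Hence all iterates have polynomial length.

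*The relaxation.* By Lemma 1 and (6), the concave function (16) can be evaluated to any inverse-polynomial accuracy, and it has a known Hölder modulus. Exponentially small errors are also attainable in polynomial time. For this, take $\kappa$ exponentially small and minimize (6) by the ellipsoid method over the box (17).

The hypograph of (16), truncated below and regarded within its affine hull, is therefore a convex body with a known interior ball and a weak membership oracle. Weak linear optimization over such a body takes polynomial time [7, §4.3]. A small contraction toward the center of the ball places the result exactly in $\mathcal F$, and the Hölder modulus bounds the change in value.
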